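# Battery Requirements of Device-to-Device Assisted Federated Learning: A Cut Condition Is Nearly Tight in the Plane and Fails in Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— In device-to-device (D2D) assisted federated learning, devices relay and sum each other's updates on the way to an edge server, and each sender pays for the range it uses. We ask which battery capacities make training possible. We consider smooth, strongly convex losses with condition number κ, arbitrary non-i.i.d. data, relay groups of any size, free reception and downlink, and budgets that hold in expectation. A natural cut condition requires every set of devices holding a fraction p > 0 of the data to afford 1 + √(κp) outgoing transmissions. We first prove that, for devices in the plane, this condition and a separate condition on computation are sufficient up to a polylogarithmic factor. Batteries and nondecreasing energy-range functions may vary arbitrarily between devices. We then show that both conditions are necessary up to a constant for linear-span federated protocols, if no device holds more than half of the data. We finally construct networks on two parallel planes that meet both conditions, yet on which such protocols need polynomially more energy.**

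***Index Terms*— Edge computing, energy-aware federated learning, D2D-assisted learning, cut-set bound, transmission graphs, directed Steiner tree.**

## I. Introduction

Federated learning at the network edge runs on batteries. A device spends energy on computing gradients and on transmitting them, and a distant receiver costs more than a near one. Li et al. [1] proposed that a device short of energy hand its update to a neighbor, which adds its own and uploads the sum. For groups of two devices, they maximized the number of samples processed in a round. They bounded the resulting loss for i.i.d. data, gave a heuristic for other data, and left larger groups open.

Behind this work lies a basic question: *given the positions, radios and batteries of the devices, can the model be trained at all?* The question poses three challenges.

First, with non-i.i.d. data the number of samples does not determine the loss. Every part of the network must be heard often enough.

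Second, the network is directed. A device with a large battery can transmit over a long distance to devices that cannot answer. The tree decompositions used for undirected networks do not apply.

Finally, relays add vectors, so one transmission can serve many devices. Bounds on individual cuts do not show that this sharing can be arranged for all devices together.

The novelty of this paper is that the answer depends on the dimension of the deployment. Let $N$ be the sum of the number of devices, the number of data points and the condition number $\kappa$. In the model of Section III, with smooth, strongly convex losses and expected budgets, the contributions are as follows.

- In the plane, any transmission budget that meets a cut condition supports the aggregation of a random set of devices, with polylogarithmic overhead (Theorem 1). The proof also gives an $O(\log^6 n)$-approximation for the minimum-energy aggregation tree of a subset of $n$ heterogeneous devices in the plane (Corollary 1).
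- In the plane, the explicit conditions (1) and (2) below suffice for relative error $\varepsilon$, once the budgets are multiplied by $O(\log^{16}N\,\log(1/\varepsilon))$ (Theorem 2).
- The conditions are necessary up to a factor of 36 for linear-span federated protocols, if no device holds more than half of the data (Theorem 3).
- On two parallel planes, with only two transmission ranges, the conditions can underestimate the energy that these protocols need by a factor $\Omega(N^{1/40})$ (Theorem 4).

Section II reviews related work and Section III defines the problem. Section IV treats a single aggregation, and Section V treats learning. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Arjevani and Shamir [2] proved lower bounds on communication rounds by splitting Nesterov's chain function between two machines. Woodworth and Srebro [3] determined the gradient complexity of finite sums. Theorem 3 adapts these arguments. Scaman et al. [4] obtained optimal rates in terms of the diameter or spectral gap of an undirected graph, and Nabli and Oyallon [5] reduced the number of link activations. Tyurin [6] characterized the time complexity of stochastic nonconvex optimization by minimum cuts, for links with symmetric bandwidth. Chang and Guan [7] constructed nearly energy-optimal aggregation schedules in radio networks.

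For undirected link capacities, an analogue of Theorem 1 follows from Räcke's tree decompositions [8]. In general digraphs, even the cut relaxation of the Steiner tree problem has a polynomial integrality gap [9]. Friggstad and Mousavi [10] gave a logarithmic approximation for planar digraphs, and Chekuri et al. [11] bounded the integrality gap there. Both use separators made of paths. Our networks are not planar graphs, and a path does not separate them, because short hops can pass under a long hop without being able to join it.

We borrow several other ideas. Lemma 2 uses the sampling proof of the crossing lemma [12]. Lemma 3 follows Matoušek's derivation of separators from flows and crossings [13]. Combining a shared tree with individual paths goes back at least to Karger and Minkoff [14]. Algorithm 2 combines nested variance reduction [15], momentum towards anchor points [16] and optimistic steps [17].

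To our knowledge, no earlier work characterizes the batteries needed for learning when senders choose and pay for their ranges.

## III. Preliminaries

### A. System Model

There is a server $s$ and a set $V$ of $n\ge2$ devices at distinct points of a Euclidean space. Device $i$ has a battery $E_i$ and a possibly empty dataset $D_i$. Let $D$ be the disjoint union of the datasets, and let $p(A)$ be the fraction of $D$ held by $A\subseteq V$. Device $i$ pays:

- $e_i(\rho)\in(0,\infty]$ to send a vector to all devices within distance $\rho$, where $e_i$ is any nondecreasing function;
- $e_i^{\uparrow}\in(0,\infty]$ to send a vector to $s$, which we call an uplink;
- $\psi_i\ge0$ to evaluate the gradient of one data point.

Reception and broadcasts by $s$ are free. The server accepts $K$ uplinks over the whole run. These costs include the power levels and path loss of [1]. Unlike [1], we budget the whole run rather than each round, and we do not limit the size of a relay group.

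### B. Federated Learning Protocols

*Assumption 1:* Each data point $\xi$ has a $\mu$-strongly convex loss $l_\xi$ with $L$-Lipschitz gradient on a real Hilbert space, and $\kappa=L/\mu\ge2$.

The global loss is $F=|D|^{-1}\sum_\xi l_\xi$, with minimizer $w^*$ and minimum $F^*$. An *instance* is a choice of the space and the losses.

A *linear-span federated protocol*, or simply a protocol, obeys three rules.

1. The server broadcasts and outputs vectors in the span of the uplinks it has received.
2. The *training space* of a device is the span of the broadcasts and of its own past gradients. The device may evaluate gradients of its data at any point of this space.
3. A device may transmit any linear combination of vectors in its training space and vectors it has received.

Any number of local epochs is thus allowed. As in [1], D2D messages are combined and forwarded but are not used as training points. Our lower bounds allow all decisions to be random and to depend on the entire instance.

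### C. Problem Definition

The budget $(E,K)$ is *$\varepsilon$-sufficient* if some protocol, on every instance, respects each battery and the uplink limit in expectation and outputs $\hat w$ with
$$\mathbb E F(\hat w)-F^*\le\varepsilon\,(F(0)-F^*).$$
The problem is to describe the sufficient budgets.

For $i\in A$, let $e_i(A)$ be the value of $e_i$ at the distance from $i$ to $V\setminus A$, with $e_i(V)=\infty$. Call $(E,K)$ *cut-feasible* if there are uplink quotas $b_i\ge0$, with $\sum_ib_i\le K$ and $b_i\le E_i/e_i^\uparrow$, such that
$$\sum_{i\in A}\Big(b_i+\frac{E_i}{e_i(A)}\Big)\ \ge\ r(A):=1+\sqrt{\kappa\,p(A)}\qquad\text{whenever }p(A)>0,\tag{1}$$
$$E_i\ \ge\ \psi_i|D_i|\big(1+\sqrt{\kappa/|D|}\big)\qquad\text{for all }i.\tag{2}$$
We write $N=n+|D|+\kappa$.

## IV. Algorithm for a Single Aggregation in the Plane

In this section $V\subset\mathbb R^2$, and the server needs one sum of vectors held by a random set of devices.

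### A. Overview of the Algorithm

A *mode* $h$ consists of a sender and its receivers. The receivers are either $s$ alone or all devices in a disk centered at the sender. Let $\delta(A)$ be the set of modes with sender in $A$ and some receiver outside $A$. An *aggregation tree* is a tree directed towards $s$ in which each device uses one mode, received by its parent. It delivers a sum with one transmission per device.

We are given an allowance $x_h\ge0$ for each mode and a nonzero mass $m:V\to\mathbb R_{\ge0}$ with
$$x(\delta(A))\ge\min\{1,m(A)\}\qquad\text{for all }A\subseteq V.\tag{3}$$
Only modes with $x_h>0$ are used. We work with arbitrary prices $c_h>0$ and remove them at the end by duality. Put $W=\sum_hc_hx_h$.

A *path* has vertices $v_0,\dots,v_k$, with $k\ge0$, and a mode from each vertex to the next. Its length is the total price of its modes. This defines distances $d(u,v)$, balls $B(u,t)=\{v:d(u,v)\le t\}$, and unions of balls $B(U,t)$. Define
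$$\lambda(S)=\min\{x(\delta(A)):S\subseteq A\subseteq V\},$$
with $\lambda(S)=\infty$ if $s\in S$. The function $\lambda$ is monotone and subadditive. It equals the maximum flow from $S$ to $s$ when mode $h$ has capacity $x_h$.

Given $\gamma\ge0$ and $\Gamma\ge1$, call a device $u$ *strong* if $\lambda(B(u,2\gamma))\ge1/\Gamma$, and *weak* otherwise. We build a cheap tree that passes close to every strong device. We then show that the weak devices have little mass.

### B. Algorithm

Put $\zeta=1/(16\log_2 2n)$ and $a=16/\zeta$. The algorithm buys modes and maintains a set $\mathcal T\ni s$ of vertices that they connect to $s$. Paths are always kept *truncated*: a path stops at its first mode that is received in $\mathcal T$, and it is trivial if it starts in $\mathcal T$.

**Algorithm 1.** The input is a set $U$ of strong devices. Initially $\mathcal T=\{s\}$.

1. Remove from $U$ every $u$ with $d(u,\mathcal T)\le8\gamma$. Stop if $U$ is empty.
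2. For each $u\in U$, decompose a unit flow from $B(u,2\gamma)$ to $s$, with capacities $\Gamma x$, into weighted simple paths. Give each path a prefix from $u$ of length at most $2\gamma$. Set $\Delta=4\Gamma W$, and call the paths of length at most $\Delta$ *alive*.
3. Write $X=4\Gamma W/\Delta$ for the current $\Delta$. While $\Delta\ge8\gamma$ and $aX\le|U|$, perform the following stage.
   - Call an alive path *long* if its length exceeds $\Delta/2$.
   - If there are long paths, draw $\lceil a^4X\rceil$ of them independently in proportion to their weights. Redraw until buying them leaves long paths of total weight at most $4\zeta|U|$.
   - Buy the drawn paths, discard the paths that remain long, and halve $\Delta$.
4. If $aX>|U|$, buy one alive path of every device that has one. Return to step 1.

### C. Algorithm Analysis

We use two published facts.

*Fact 1 (a consequence of the Hanani–Tutte theorem [18]):* If a finite graph has a continuous map to the plane under which vertex-disjoint edges have disjoint images, then the graph is planar.

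*Fact 2 (padded decomposition [19]):* For every $\Delta>0$, a metric on at most $n$ points has a random partition into parts of diameter at most $\Delta$ that splits each ball of radius $t$ with probability $O(t\log n/\Delta)$.

The *trace* of a path between devices is the polygonal line through its vertices. A path $P$ *touches* $P'$ if some vertex of $P'$ is the start of $P$ or receives a mode of $P$.

***Lemma 1:*** If the traces of two paths intersect, then one of the paths touches the other.

*Proof:* Suppose that hops $u\to v$ and $u'\to v'$ intersect. The triangle inequality at a common point gives $|uv'|+|u'v|\le|uv|+|u'v'|$. Hence $|uv'|\le|uv|$ or $|u'v|\le|u'v'|$, so one of the two disks contains the end of the other hop. If one trace is a single point, that point either lies in a disk of the other path or is its only vertex. ∎

We cannot choose which path touches the other. Algorithm 1 overcomes this by drawing the paths it buys from the same distribution as the paths it wants to shorten.

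***Lemma 2:*** Algorithm 1 runs in expected polynomial time and pays $O(\Gamma W\log^6n)$. It ends with $d(u,\mathcal T)\le8\gamma$ for every input device $u$.

*Proof:* The flow paths of a device have average length at most $\Gamma W$. If $\gamma\ge\Gamma W$, step 1 therefore empties $U$. Otherwise, Markov's inequality shows that the weight alive after step 2 is at least $|U|/2$.

Consider one stage. Mark each long path at a uniformly random length $\tau\in[\Delta/4,\Delta/2]$, and call a marked path an *item*. Its *sink* is the sender of the mode at position $\tau$. Its *head* is the subpath from its source to its sink, which has length at most $\Delta/2$. Let $\nu$ be the resulting measure on items. Its total mass is at most $|U|$.

Since $\tau\ge2\gamma$, the mark lies beyond the prefix. The items with a given source $u$ and sink $v$ thus have mass at most
$$y(v):=\frac{4\Gamma}{\Delta}\sum_{h\text{ sent by }v}c_hx_h,\qquad\text{and}\qquad\sum_vy(v)=X.$$
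Put $\beta=|U|/(a^3X)$. Call an item *lonely* if the items whose heads its head touches have mass less than $\beta$. We claim that the lonely items have mass at most $\zeta|U|$.

Suppose not. Heads with a common sink touch each other, and at most $aX$ sinks have $y(v)\ge1/a$. The lonely items at these sinks therefore have mass at most $aX\beta\le\zeta|U|/2$. Let $\nu'$ be the restriction of $\nu$ to the other lonely items. Its mass is at least $\zeta|U|/2$.

Form a random simple bipartite graph by the following independent choices. Keep each source with probability $aX/|U|$. Keep each sink that has $0<y(v)<1/a$ with probability $a\,y(v)$. For each kept pair $(u,v)$, choose at most one item with these ends, according to the sub-probability measure $\nu'/y(v)$. Draw it as an edge along the trace of its head.

Items appear with density $a^2X/|U|$ relative to $\nu'$. In expectation the graph has at most $2aX$ vertices and at least $a^2\zeta X/2=8aX$ edges.

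Let $\mathrm{cr}$ be the number of pairs of vertex-disjoint edges whose drawings intersect. By Fact 1, deleting one edge from each pair leaves a planar graph, which has at most three edges per vertex. Hence $\mathbb E\,\mathrm{cr}\ge2aX$. On the other hand, vertex-disjoint edges appear independently, so Lemma 1 and loneliness give
$$\mathbb E\,\mathrm{cr}\le(a^2X/|U|)^2\,\beta\,|U|=aX.$$
This contradiction proves the claim.

The head of an item that is not lonely touches a drawn path with probability at least $1-e^{-a}\ge1-\zeta$. In that event its path is truncated to length at most $\Delta/2$. The expected weight that remains long is thus at most $2\zeta|U|$, and each draw is accepted with probability at least $1/2$.

The value $X$ starts at 1 and doubles, so there are at most $\log_2 n$ stages. Together they discard weight at most $|U|/4$. At least a quarter of the devices therefore keep an alive path, and they leave $U$ at the next step 1. Hence there are $O(\log n)$ passes. A stage costs at most $2a^4X\Delta=8a^4\Gamma W$, and step 4 costs at most $aX\Delta=4a\Gamma W$. The bound follows. ∎

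***Lemma 3:*** For every $\zeta\in(0,1)$ there is $\theta=\Omega(\zeta^2/\log^2n)$ with the following property. Let $\pi$ be a probability distribution on $U\subseteq V$ with $0<\pi(u)\le1/2$. Let $Y\subseteq V$ satisfy
$$\pi\{u:d(u,y)\le2\gamma\}\le\theta\qquad\text{for all }y\in Y.$$
Join distinct $u,u'\in U$ when $B(u,\gamma)\cap B(u',\gamma)\cap Y\neq\emptyset$. Then deleting some set of $\pi$-mass at most $\zeta$ from this graph leaves only components of mass at most $1/2$.

*Proof:* Suppose that no such set exists. Let $\Delta=C\zeta^{-1}\log n$ for a large constant $C$. A *fan* consists of a set $S\subseteq U$ with $\pi(S)>1/2$, a center $z$, and a walk from each $u\in S$ to $z$ with between one and $2n$ edges. A fan defines a random walk: draw $u$ from $\pi$ and take its walk, or the empty walk if $u\notin S$.

Fix vertex lengths $\ell>0$ with $\sum_u\pi(u)\ell(u)=1$. Give edge $uu'$ the length $(\ell(u)+\ell(u'))/2$, and apply Fact 2 with diameter $\Delta/4$ to each component. Delete $u$ if its ball of radius $\ell(u)$ is split. Every edge between two parts loses an endpoint of largest $\ell$, and the expected deleted mass is at most $\zeta$.

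For some outcome, therefore, a component $S$ of mass above $1/2$ lies inside one part. It has at least two vertices. Shortest paths to some $z\in S$, together with one round trip from $z$, form a fan. The sum of $\ell$ along each of its walks is at most $\Delta$.

There are finitely many fans. By the minimax theorem, there is a random fan whose random walk visits each $u$ at most $\Delta\pi(u)$ times in expectation.

Draw each edge $uu'$ in the plane along the traces of two paths of length at most $\gamma$, leading from $u$ and $u'$ to a common point of $Y$. Take three independent fans, with sets $S_1,S_2,S_3$, and three independent points from $\pi$. By Jensen's inequality, all nine walks are nonempty with probability
$$\mathbb E\,\pi(S_1\cap S_2\cap S_3)^3\ge\Big(\sum_u\pi(u)\Pr[u\in S_1]^3\Big)^3\ge2^{-9}.$$
They then draw $K_{3,3}$. By Fact 1, one of its 18 pairs of vertex-disjoint edges intersects. Each such pair consists of two independent copies of the random walk. Two independent copies therefore intersect with probability at least $2^{-9}/18$.

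If two walks intersect, Lemma 1 gives a vertex $u$ of one walk and a point $y\in Y$ used by the other with $d(u,y)\le2\gamma$. A walk uses at most $\Delta$ points of $Y$ in expectation. For each of them, an independent walk visits such a $u$ with probability at most $\Delta\theta$. The probability of intersection is thus at most $2\Delta^2\theta$. This is a contradiction for $\theta=2^{-15}\Delta^{-2}$. ∎

Let $m_{\min}$ be the least positive mass, and put $\Lambda=\log_2(n+m(V)+1/m_{\min})$.

***Lemma 4:*** Under (3), there is $\Gamma=O(\Lambda^6)$ such that, for every $\gamma>0$, the weak devices have total mass $M\le16W/\gamma$.

*Proof:* Let $\omega(v)=\gamma^{-1}\sum_{h\text{ sent by }v}c_hx_h$, so that $\omega(V)=W/\gamma$. For every set $U$ of weak devices and every $Z\subseteq V$, we claim that
$$\min\{1,m(U)\}\le\lambda(Z)+\omega(B(U,\gamma)\setminus Z).\tag{4}$$
Weakness implies $s\notin B(U,\gamma)$. Let $A\supseteq Z$ attain $\lambda(Z)$, and apply (3) to $A\cup B(U,t)$ with $t$ uniform in $[0,\gamma]$. A mode that leaves this set from a sender in $A$ belongs to $\delta(A)$. A mode $h$ that leaves it from another sender $v$ satisfies $d(U,v)\le t<d(U,v)+c_h$, which has probability at most $c_h/\gamma$. Taking expectations proves (4).

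If $M\le4$, then (4) with $Z=\emptyset$ gives $M\le4W/\gamma$. Assume $M>4$. Set $k=\lceil\log_{3/2}(2+m(V))\rceil$, take $\theta$ from Lemma 3 with $\zeta=1/(12k)$, and set
$$\Gamma=2k\lceil\theta^{-1}\ln 2n\rceil=O(\Lambda^6).$$
Start with $U$ equal to the weak devices of positive mass and $Z=\emptyset$. By (3), each weak device has mass below 1. While $m(U)>4$, perform the following step.

Let $\pi$ be the normalized mass on $U$. Call $v$ *popular* if $\pi\{u:d(u,v)\le2\gamma\}>\theta$. With positive probability, $\lceil\theta^{-1}\ln2n\rceil$ balls $B(u,2\gamma)$ with centers drawn from $\pi$ cover all popular devices. Add such balls to $Z$, and apply Lemma 3 with $Y=V\setminus Z$.

Group the resulting components into sets $U_1,U_2$ of $\pi$-mass at most $2/3$ each. Their masses sum to at least $1-\zeta$, so each is at least $1/4$. The sets $B(U_1,\gamma)\setminus Z$ and $B(U_2,\gamma)\setminus Z$ are disjoint. We can thus replace $U$ by $U_1$ or $U_2$ so that the ratio $\omega(B(U,\gamma)\setminus Z)/m(U)$ grows by a factor of at most $1/(1-\zeta)$.

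After at most $k$ steps, we have $1\le m(U)\le4$ and the ratio is at most $2W/(\gamma M)$. The set $Z$ is a union of at most $\Gamma/2$ balls $B(u,2\gamma)$ with $u$ weak, so $\lambda(Z)\le1/2$. Now (4) gives $1\le\frac12+8W/(\gamma M)$. ∎

***Theorem 1:*** Let the devices lie in the plane and let (3) hold. Let $R\subseteq V$ be random, with $\Pr[u\in R]\le m(u)$ for all $u$. Then there is a random aggregation tree that contains $R$ and uses each mode $h$ with probability at most $O(\Lambda^{13})\,x_h$.

*Proof:* Fix prices, and let $\gamma_j=2^jW/m(V)$ for $j=0,1,\dots$, up to the first value above $16W/m_{\min}$. At each of these $O(\Lambda)$ scales, run Algorithm 1 on the strong devices, with $\Gamma$ from Lemma 4. The union $\mathcal T$ of the results costs $O(\Lambda^{13}W)$.

The devices with $d(u,\mathcal T)>8\gamma_j$ have mass at most $16W/\gamma_j$. At the last scale this mass is zero. Hence
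$$\sum_um(u)\,d(u,\mathcal T)\le8\gamma_0\,m(V)+\sum_j16\gamma_j\cdot\frac{16W}{\gamma_j}=O(\Lambda W).$$
Join each member of $R$ to $\mathcal T$ by a shortest path, and extract an aggregation tree. Its expected price is $O(\Lambda^{13})\sum_hc_hx_h$.

There are finitely many rules that assign a tree to each value of $R$. The bound holds for all positive prices, and by continuity for all nonnegative prices. The minimax theorem gives one random rule that meets the bound for every mode. ∎

***Corollary 1:*** For devices in the plane and any $R\subseteq V$, the aggregation tree of least total energy containing $R$ can be approximated within a factor $O(\log^6n)$ in expected polynomial time.

*Proof:* Price each mode at its energy. Minimize $W$ subject to $\lambda(\{u\})\ge1$ for all $u\in R$, which is a flow relaxation of polynomial size. Then apply Lemma 2 with $\gamma=0$ and $\Gamma=1$. ∎

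## V. Algorithm for the Federated Learning Problem in the Plane

### A. Overview of the Algorithm

Under (1), Theorem 1 collects a batch of $4^k$ random data points for about a $2^k/\sqrt\kappa$ fraction of each battery. We therefore use an accelerated method with about $\sqrt\kappa$ steps that requests such a batch once every $2^k$ steps.

### B. Algorithm

Let $J$ be the least nonnegative integer with $2^J\ge131(J+1)\sqrt\kappa$, and put
$$T=2^J,\qquad H=J+1,\qquad\theta=\frac{T}{4H},\qquad\theta_k=2^{-k}\theta,\qquad\eta=\frac{\theta}{1060HL}.$$
For $0\le k\le J$, divide the steps $1,\dots,T$ into consecutive *level-$k$ intervals* of length $2^k$. Let $I_k(t)$ be the one that contains $t$. Let $G_b(y,y')$ be the average of $\nabla l_\xi(y)-\nabla l_\xi(y')$ over $b$ fresh, independent, uniform data points.

The method starts from $w_0=z_0$ and produces points $w_t$ and $z_t$. The *anchor* $y_t^k$ is the average of the points $w_{t'}$ over the level-$k$ interval preceding $I_k(t)$, or $w_0$ if there is none. Write $z^I$ for the value of $z$ just before interval $I$, and put $\bar z_t=H^{-1}\sum_{k=0}^Jz^{I_k(t)}$.

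**Algorithm 2 (one phase).** Compute $\nabla F(w_0)$ exactly. Then, for $t=1,\dots,T$:

1. For each interval $I$ of level $k<J$ that starts at $t$, compute $G_I=G_{4^k}(y_t^k,y_t^{k+1})$.
2. Set $\tilde g_t=\nabla F(w_0)+\sum_{k<J}G_{I_k(t)}$ and $u_t=2(z_{t-1}-\eta\tilde g_t)-\bar z_t$.
3. Set $w_t=\big(u_t+\sum_{k=0}^J\theta_ky_t^k\big)\big/\big(1+\sum_{k=0}^J\theta_k\big)$.
4. Compute $d_t=G_1(w_t,y_t^0)$. Set $g_t=\tilde g_t+d_t$ and $z_t=z_{t-1}-\eta g_t$.

Return $\hat w=T^{-1}\sum_{t=1}^Tw_t$.

### C. Algorithm Analysis

***Lemma 5:*** Under Assumption 1, $\mathbb EF(\hat w)-F^*\le\frac12(F(w_0)-F^*)$.

*Proof:* Define
$$\Phi_t^k=F(y_t^k)-F(w_t)-\langle\nabla F(w_t),y_t^k-w_t\rangle,\qquad\Phi=\sum_{t,k}2^{-k}\,\mathbb E\Phi_t^k.$$
Step 3 gives $w_t-u_t=\sum_k\theta_k(y_t^k-w_t)$. By convexity,
$$F(w_t)-F^*\le\langle\nabla F(w_t),u_t-w^*\rangle+\sum_k\theta_k\big(F(y_t^k)-F(w_t)-\Phi_t^k\big).$$
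Jensen's inequality and telescoping give $\sum_t(F(y_t^k)-F(w_t))\le2^k(F(w_0)-F^*)$. Therefore
$$T(\mathbb EF(\hat w)-F^*)\le\mathbb E\sum_t\langle\nabla F(w_t),u_t-w^*\rangle+\theta H(F(w_0)-F^*)-\theta\Phi.\tag{5}$$

We first bound the sum with $g_t$ in place of $\nabla F(w_t)$. Let $Z_I$ be the change of $z$ over $I$, and let $Q=\sum_I\|Z_I\|^2$, summed over all levels. Put $S=\sum_t\|d_t\|^2$ and $\hat u_t=2z_t-\bar z_t$, so that $u_t=\hat u_t+2\eta d_t$. For any $v$,
$$\langle g_t,z_t-v\rangle=\frac{\|z_{t-1}-v\|^2-\|z_t-v\|^2}{2\eta}-\frac\eta2\|g_t\|^2.$$
Sum this identity over all steps with $v=w^*$, and add $1/H$ times its sum over each interval $I$ with $v=z^I$. Using $2\langle g_t,d_t\rangle\le\|g_t\|^2+\|d_t\|^2$, we obtain
$$\sum_t\langle g_t,u_t-w^*\rangle\le\frac{\|w_0-w^*\|^2}{2\eta}-\frac{Q}{2\eta H}+\eta S.\tag{6}$$

The difference $g_t-\nabla F(w_t)$ is the sampling error of $d_t$ plus the sampling errors $e_I$ of the $G_I$ with $t\in I$. The first error has mean zero given $u_t$. For $I$ of level $k<J$, define
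$$\bar u_I=2z^I-\frac1H\Big(kz^I+\sum_{j\ge k}z^{I_j(t)}\Big),\qquad t\in I.$$
This vector does not depend on $t$ and is determined before $I$ starts. Hence $\mathbb E\langle e_I,\bar u_I-w^*\rangle=0$.

By binary expansion, each prefix of $I$ is a disjoint union of intervals, and an interval $I'$ occurs in at most $|I'|$ prefixes. Both $\sum_{t\in I}\|z_t-z^I\|$ and, for $j<k$, $\sum_{t\in I}\|z^{I_j(t)}-z^I\|$ are therefore at most $\sum_{I'\subseteq I}|I'|\,\|Z_{I'}\|$. It follows that
$$\sum_{t\in I}\|u_t-\bar u_I\|\le3\sum_{I'\subseteq I}|I'|\,\|Z_{I'}\|+2\eta\sum_{t\in I}\|d_t\|.$$

Let $P=\sum_I|I|^2\|e_I\|^2$. Multiply the last inequality by $\|e_I\|$ and sum over $I$. By Cauchy–Schwarz, the pairs $I'\subseteq I$ that are $j$ levels apart contribute at most $3\cdot2^{-j/2}\sqrt{PQ}$. The $d_t$ terms of level $k$ contribute at most $2\eta\,2^{-k/2}\sqrt{PS}$. The total is at most
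$$12\sqrt{PQ}+8\eta\sqrt{PS}\le\frac Q{2\eta H}+\eta S+88\eta HP.$$
Combining this with (6) gives
$$\mathbb E\sum_t\langle\nabla F(w_t),u_t-w^*\rangle\le\frac{\|w_0-w^*\|^2}{2\eta}+2\eta\,\mathbb ES+88\eta H\,\mathbb EP.\tag{7}$$

By smoothness and convexity, the average over $\xi$ of $\|\nabla l_\xi(y_t^k)-\nabla l_\xi(w_t)\|^2$ is at most $2L\Phi_t^k$. Hence $\mathbb ES\le2L\Phi$. The batch of $I$ has size $|I|^2$, so
$$|I|^2\,\mathbb E\|e_I\|^2\le4L\,\mathbb E(\Phi_t^k+\Phi_t^{k+1})\qquad\text{for every }t\in I.$$
Averaging over $t\in I$ and summing over $I$ gives $\mathbb EP\le12L\Phi$.

The last two terms of (7) thus total at most $1060\eta HL\Phi=\theta\Phi$, which cancels in (5). Finally $\|w_0-w^*\|^2\le2(F(w_0)-F^*)/\mu$, so the gap is multiplied by at most
$$\frac14+\frac{4240H^2\kappa}{T^2}\le\frac12.\qquad∎$$

***Theorem 2:*** Let the devices lie in the plane, let Assumption 1 hold, and let $0<\varepsilon\le1/2$. If $(E,K)$ is cut-feasible, then $(fE,fK)$ is $\varepsilon$-sufficient for some $f=O(\log^{16}N\,\log(1/\varepsilon))$.

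*Proof:* We first turn batteries into allowances. Give the uplink of device $i$ the allowance $2b_i$. For each integer $j$ with $1/(4n)\le2^j\le1+\sqrt\kappa$, add $2^{j+2}$ to the allowance of the largest D2D mode of $i$ that has energy at most $E_i/2^j$, if there is one. These allowances cost device $i$ at most $O(\log N)E_i$, and they include at most $2K$ uplinks.

In (1), the terms $E_i/e_i(A)$ below $1/(2n)$ total at most $1/2\le r(A)/2$. Every other such term yields a mode in $\delta(A)$ with allowance at least $2\min\{E_i/e_i(A),1+\sqrt\kappa\}$. Hence $x(\delta(A))\ge r(A)$ whenever $p(A)>0$.

The server runs $\lceil\log_2(1/\varepsilon)\rceil$ phases of Algorithm 2, starting from $0$. It broadcasts the evaluation points and collects each sum along a tree from Theorem 1. Lemma 5 gives the required accuracy.

For the exact gradient, apply Theorem 1 to $x$ and $m(i)=|D_i|$. For a batch of size $4^k$, apply it to $2^kx/\sqrt\kappa$ and $m=4^kp$. Condition (3) holds because $\sqrt{4^kp(A)}\ge\min\{1,4^kp(A)\}$.

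Level $k$ is used $T/2^k$ times per phase, and step 4 counts as a second copy of level 0. The expected number of uses of mode $h$ in a phase is therefore at most
$$O(\log^{13}N)\,(1+HT/\sqrt\kappa)\,x_h=O(\log^{15}N)\,x_h.$$

A data point occurs in a level-$k$ batch with probability at most $\min\{1,4^k/|D|\}\le2^k/\sqrt{|D|}$. Repeated occurrences share their evaluations. Its expected number of evaluations per phase is thus at most $1+2HT/\sqrt{|D|}$. By (2), computation costs device $i$ at most $O(\log^2\kappa)E_i$ per phase. ∎

## VI. Performance Limits

Both lower bounds use Nesterov's chain on $\ell^2$,
$$C(w)=\frac\mu2\|w\|^2+\frac a2\sum_{j\ge1}(w_j-w_{j+1})^2-\beta w_1 .$$
Its minimizer $w^*$ is geometric, with ratio $\varrho\in(0,1)$ given by $(1-\varrho)^2/\varrho=\mu/a$. This equation reads $2\sinh(\frac12\ln(1/\varrho))=\sqrt{\mu/a}$. The gap $C(w)-C^*$ is the quadratic part of $C$ evaluated at $w-w^*$. Therefore
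$$\ln(1/\varrho)\le\sqrt{\mu/a},\qquad C(0)-C^*=\frac\mu2(1+\varrho)\|w^*\|^2,\tag{8}$$
$$C(w)-C^*\ge\varrho^{2k}(C(0)-C^*)\qquad\text{if }w_j=0\text{ for all }j>k.\tag{9}$$

### A. Necessity of the Conditions

Assume that no device holds more than half of the data. A *probe* is a set $Z\subseteq D$, of fraction $p_Z\le1/2$, together with a counter $m$. We use two kinds.

- For $A\subseteq V$ with $p(A)>0$, the counter is the number of transmissions that leave $A$. If $p(A)\le1/2$, then $Z$ is the data of $A$. Otherwise, $Z$ is the data of a subset of $A$ chosen so that $p_Z\in[1/4,1/2]$.
- For a data point $\xi$, we take $Z=\{\xi\}$, and the counter is the number of evaluations of $\nabla l_\xi$.

***Lemma 6:*** For every probability distribution $\omega$ on the probes, there is an instance on which every protocol with expected relative error at most $1/2$ satisfies
$$\sum_{\text{probes}}\omega\,\frac{\mathbb Em}{1+\sqrt{\kappa p_Z}}\ge\frac1{18}.$$

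*Proof:* Give each probe its own orthogonal copy of the chain, with $a=(L-\mu)p_Z/2$. Choose $\beta$ so that its initial gap is $\omega$. Every loss contains the term $\frac\mu2\|w\|^2$. The points of $Z$ also receive the linear term and the links with even $j$, divided by $p_Z$. The other points receive the links with odd $j$, divided by $1-p_Z$. Assumption 1 holds, and $F$ is the sum of the chains.

Fix a probe, and let $m$ be the current value of its counter. In its copy, odd links preserve support in the first $2m$ coordinates. Even links and the linear term preserve support in the first $2m+1$ coordinates.

For the first kind of probe, induction shows that all vectors are supported in the first $2m+1$ coordinates. It also shows that the vectors held outside $A$, and the training spaces of the devices holding no point of $Z$, are supported in the first $2m$. For the second kind, all vectors are supported in the first $2m$ coordinates.

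By (9), the output leaves at least a fraction $\varrho^{4m}$ of this copy's gap. By (8), $\ln(1/\varrho)\le2/\sqrt{\kappa p_Z}$. Since $m$ is an integer,
$$1-\varrho^{4m}\le m\min\{1,8/\sqrt{\kappa p_Z}\}\le\frac{9m}{1+\sqrt{\kappa p_Z}}.$$
Average over $\omega$ and take expectations. ∎

***Theorem 3:*** In any dimension, suppose that no device holds more than half of the data. If $(E,K)$ is $1/2$-sufficient for linear-span federated protocols under Assumption 1, then $(36E,36K)$ is cut-feasible.

*Proof:* Taking $\omega$ uniform on the points of $D_i$ in Lemma 6 gives (2) with $18E_i$ in place of $E_i$.

Now let $\omega$ be a distribution on sets $A$, and let $b_i$ be the expected number of uplinks of device $i$ on the resulting instance. These quotas are admissible. The expected number of transmissions that leave $A$ is at most the left side of (1), which we denote by $\mathrm{cap}_b(A)$. Since $p_Z\ge p(A)/4$, Lemma 6 gives
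$$\sum_A\omega_A\,\frac{\mathrm{cap}_b(A)}{r(A)}\ge\frac1{36}.$$
The admissible quotas form a compact convex set, and $\mathrm{cap}_b$ is affine in $b$. The minimax theorem gives one $b$ with $\mathrm{cap}_b(A)\ge r(A)/36$ for all $A$. ∎

### B. Failure on Two Parallel Planes

***Theorem 4:*** There are arbitrarily large networks on two parallel planes in $\mathbb R^3$, with D2D ranges 1 and 2, and cut-feasible budgets $(E,K)$ with the following property. If $(fE,fK)$ is $1/8$-sufficient for linear-span federated protocols under Assumption 1, then $f=\Omega(N^{1/40})$.

*Proof:* Let $q$ be a large prime, and take the incidence graph of the projective plane of order $q$. It is bipartite and $(q+1)$-regular, with $G=2(q^2+q+1)$ vertices and $M=G(q+1)/2$ edges. It has no 4-cycle, so any $t$ vertices span at most $t^{3/2}$ edges. Its second singular value is $\sqrt q$. By the bipartite mixing lemma [20], a fraction $\alpha$ of the vertices therefore spans at most a fraction $\alpha^2+\alpha/\sqrt q$ of the edges.

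*The network.* Number the vertices and the edges. Add a *master* index $G+1$, regarded as incident with every edge.

- Edge $e$ has a row of devices at $(j,10e,0)$ for $0\le j\le10(G+1)$. Its first device holds one data point.
- Index $i$ has a column of devices at $(10i,j,2)$ for $0\le j\le10M$. Its first device is a *gateway*.
- One further device, out of everyone's range, holds $M$ data points.

The device at $(10i,10e,0)$ has range 2 if $i$ is incident with $e$. All other devices have range 1. Thus a row reaches exactly its incident columns, and a column reaches nothing else.

Let $\kappa=G^2$, $K=4G$ and $\psi_i=0$. A D2D transmission costs $1/(1+G)$ within range and is impossible beyond it. Only the gateways and the isolated device have uplinks, each of cost 1. The master gateway has battery $1+G/\sqrt q$, the isolated device has battery $1+G$, and all other devices have battery 1. We have $N=\Theta(q^5)$.

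*Cut-feasibility.* Take $b_i=E_i$ for the devices with uplinks, and let $p(A)>0$. If $A$ contains the isolated device, or some device of $A$ reaches outside $A$, then the left side of (1) is at least $1+G\ge r(A)$.

Otherwise, $A$ contains the master gateway and the gateways at both ends of every edge whose data it holds. Suppose that it contains $\alpha G$ ordinary gateways. The mixing bound gives $\sqrt{p(A)}\le\alpha+1/\sqrt q$. The left side of (1) is then at least $\alpha G+1+G/\sqrt q\ge r(A)$.

*A direction that few gateways cannot reveal.* Put $t=\lfloor\sqrt q\rfloor$ and $d=t^{-3/4}$. Take orthonormal vectors $\mathbf e_0$, $\mathbf e_i$ for the $G$ vertices, and $\mathbf e_e$ for the edges. For $e=\{i,i'\}$, let
$$v_e=\tfrac12(d\,\mathbf e_0+\mathbf e_i+\mathbf e_{i'}+\mathbf e_e).$$
Write the mean of these vectors as $\sigma y$, with $\|y\|=1$. Then $\sigma^2=(d^2+4/G+1/M)/4$, so $d/2\le\sigma\le d$. Also $\|v_e\|\le1$ and $\langle v_e,y\rangle=\sigma$ for every $e$.

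For a set $S$ of at most $t$ vertices, let $V_S$ be the span of the $v_e$ with $e\cap S\ne\emptyset$. The vector
$$g=\mathbf e_0-d\sum_{i\in S}\mathbf e_i+d\sum_{e\subseteq S}\mathbf e_e$$
is orthogonal to $V_S$ and has $\|g\|^2\le3$. At least half of the edges miss $S$, and for these $\langle g,v_e\rangle=d/2$. Hence $\langle g,y\rangle\ge1/4$, and
$$\operatorname{dist}(y,V_S)^2\ge1/48.\tag{10}$$

*The instance.* Let $\mathcal H=\mathbb R^{1+G+M}$. A model is a square-summable sequence $w=(w_0,w_1,\dots)$ with $w_k\in\mathcal H^{\otimes\lceil k/2\rceil}$, so that $w_0\in\mathbb R$. Let $C_e$ contract the last tensor factor with $v_e$. The data point of edge $e$ has loss
$$\frac\mu2\|w\|^2+\frac{L-\mu}4\sum_{j\ge0}\|C_ew_{2j+1}-\sigma w_{2j}\|^2.$$
Each point of the isolated device has loss
$$\frac\mu2\|w\|^2+\frac{(L-\mu)\sigma^2}4\sum_{j\ge1}\|w_{2j-1}-w_{2j}\|^2-w_0.$$
These losses satisfy Assumption 1.

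Put $Y_k=y^{\otimes\lceil k/2\rceil}$. By Jensen's inequality over $e$, $F(w)$ is at least the scalar chain with $a=(L-\mu)\sigma^2/4$ and $\beta=1/2$, evaluated at $(\langle w_k,Y_k\rangle)_{k\ge0}$. Equality holds when each $w_k$ is a multiple of $Y_k$. Thus $w_k^*=w_0^*\varrho^kY_k$. By (8) and strong convexity,
$$\frac{F(w)-F^*}{F(0)-F^*}\ge\frac{\|w-w^*\|^2}{2\|w^*\|^2}.\tag{11}$$

*What the server can hold.* At any time, let $\mathcal K_0=\mathbb R$. Let $\mathcal K_j$ be spanned by the tensors $v_{e_1}\otimes\dots\otimes v_{e_j}$ whose edges are incident with the senders of $j$ past gateway uplinks, taken in strictly increasing time order. We claim that every vector at the server has $w_k\in\mathcal K_{\lceil k/2\rceil}$ for all $k$.

Gradients of the isolated device preserve this property. Since $\mathcal K_{j+1}\subseteq\mathcal K_j\otimes\mathcal H$, any number of local steps on edge $e$ adds only $\mathcal K_j\otimes v_e$ in position $2j+1$. A gateway hears only its incident rows. Its uplink therefore lies in the updated spaces, and the claim follows by induction.

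Divide the gateway uplinks of the run into $m$ consecutive *periods*. Each master uplink is one period. Each run of ordinary uplinks is cut into as few periods of at most $t$ uplinks as possible. We may assume $f\ge1$, and the batteries give
$$\mathbb Em\le fG/t+2f(1+G/\sqrt q)+1=O(fG/\sqrt q).\tag{12}$$

Define $\mathcal K_j^{b}$ like $\mathcal K_j$, using only periods $b,\dots,m$. Let $\varphi(j,b)$ be the squared norm of the projection of $y^{\otimes j}$ onto $\mathcal K_j^b$. If period $b$ is ordinary with sender set $S$, put $\mathcal V=V_S$. If it is a master period, put $\mathcal V=\{0\}$. In both cases,
$$\mathcal K_j^b\subseteq(\mathcal V\otimes\mathcal K_{j-1}^b)\oplus(\mathcal V^\perp\otimes\mathcal K_{j-1}^{b+1}).$$
Indeed, a generator either has its first factor in $\mathcal V$, or takes all its other factors from later periods.

Let $\chi=\operatorname{dist}(y,\mathcal V)^2$, which is at least $1/48$ by (10). The inclusion gives
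$$\varphi(j,b)\le(1-\chi)\,\varphi(j-1,b)+\chi\,\varphi(j-1,b+1).$$
The boundary values are $\varphi(0,b)=1$ and $\varphi(j,m+1)=0$ for $j\ge1$. Induction yields
$$\varphi(j,b)\le2^{m+1-b}(95/96)^j.$$
In particular, $\varphi(j,1)\le1/2$ for $j\ge96(m+1)$.

The output therefore has $\|w_k-w_k^*\|^2\ge\frac12\|w_k^*\|^2$ for all $k\ge192(m+1)$. By (11), its relative error is at least $\frac14\varrho^{384(m+1)}$. For the expected error to be at most $1/8$, Jensen's inequality and (8) require
$$1+\mathbb Em=\Omega(\sigma\sqrt\kappa)=\Omega(Gq^{-3/8}).$$
Comparing this with (12) gives $f=\Omega(q^{1/8})=\Omega(N^{1/40})$. ∎

## VII. Conclusion and Future Work

For smooth, strongly convex losses and linear-span federated protocols, conditions (1) and (2) determine the expected budgets of a planar deployment up to a polylogarithmic factor, provided that no device holds most of the data. Within this factor, computation and transmission can be budgeted separately. The characterization depends on the geometry: on two parallel planes it fails by a polynomial factor.

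We have not optimized the exponents 16 and 1/40, and we have not bounded the time needed to compute the random trees of Theorem 1. Hard per-round budgets, relay delay, interference and nonconvex losses are outside our results. It also remains open whether deployments in space admit a comparably simple characterization.
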